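# Local cross validation for locally stationary processes with many parameter curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a bandwidth selector for local M-estimators in locally stationary processes that can be applied at a single time point, on a shrinking interval, or globally. It satisfies an oracle inequality over a finite grid, with leading constant arbitrarily close to one, for any locally quadratic distance and for misspecified models. We assume a regular objective function, short range dependence, moments of all orders and a bounded asymptotic covariance. The number $p$ of parameter curves may grow like a small power of the sample size $n$, and no factor depending on $p$ enters the remainder. At a single point, for a bias of order $h^\beta$ and a grid of polylogarithmic size, the remainder has order $(\log\log n/n)^{2\beta/(2\beta+1)}$. This order is optimal when $p\ge\log\log n$. For Gaussian regression over a Hölder ball and such grids, the price of pointwise selection can be made uniformly negligible against the rate $(p/n)^{2\beta/(2\beta+1)}$ if and only if $p/\log\log n\to\infty$.

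## 1 Introduction

A locally stationary model is usually fitted by minimizing a kernel weighted objective function around each time point; see Dahlhaus and Subba Rao (2006) and Dahlhaus, Richter and Wu (2019). Richter and Dahlhaus (2019) showed that a global bandwidth chosen by cross validation is asymptotically as good as the best one, extending the regression result of Härdle and Marron (1985). Their theorem concerns a Kullback–Leibler type distance and requires the scores to be martingale differences. They asked whether a similar method exists for the plain quadratic distance. They also asked for a local selector, noting that cross validation tends to be unstable when it is localized.

Several partial answers are available. For independent data, Hall and Schucany (1989) and Vieu (1991) average the cross validation score over a neighbourhood of the point of interest. Methods following Lepski (1990) work at the point itself, but lose a logarithmic factor in the risk. Dahlhaus and Richter (2023) obtain such a bound for local moment estimators of locally stationary processes, using an estimate of the long run variance. For a conditional density at a fixed covariate value, Bertin, Lacour and Rivoirard (2016) show that the logarithm can disappear when the target is infinite dimensional. Their oracle inequality has leading constants larger than one.

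In this paper we prove an oracle inequality with leading constant tending to one that remains valid at a single time point. It covers nonlinear M-estimators, needs no martingale condition, and allows any locally quadratic distance. The process must be short range dependent with all moments, and the number $p$ of curves must be at most a small power of $n$.

The inequality explains when local cross validation is stable. Suppose that bias and variance are nondegenerate, that the best bandwidth has order $h_0$, and that the loss is averaged over an interval of length $\lambda\ge0$. On a geometric grid, the selected bandwidth is then asymptotically optimal as soon as
$$
p\,(1+\lambda/h_0)\big/\log\log n\to\infty .
$$
Averaging over the curves can therefore replace averaging over time. For fixed $p$ and $\lambda>0$, this answers the question on the quadratic distance in the case of a nondegenerate bias. For $\lambda=0$ it gives a pointwise optimal selector. A lower bound shows that the term $\log\log n$ in the oracle inequality cannot be reduced when $p\ge\log\log n$.

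The method validates an estimate against a second one with a much smaller bandwidth $g$. The squared error of the second estimate is large, of order $p/(ng)$. It enters the comparison of two candidates only through one scalar product, however, so its effective size is $1/(ng)$.

Parts of the construction have precedents. Comparison with an undersmoothed estimator is used for global density estimation by Lacour, Massart and Rivoirard (2017). Our correction factor has the form of generalized cross validation (Craven and Wahba, 1979). The pairwise rule draws on Birgé (2006) and Goldenshluger and Lepski (2011). The main technical step is a Gaussian approximation that holds at all bandwidths in growing dimension. Related approximations appear in Karmakar, Richter and Wu (2022) and Mies and Steland (2023).

Section 2 introduces the model and the method. Section 3 states the results and derives them from two approximation statements. Section 4 gives examples, Section 5 concludes, and Section 6 contains the remaining proofs.

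## 2 A local cross validation method

### 2.1 The model

Let $\Theta\subset\mathbb R^p$ be compact. The observations $X_{1,n},\dots,X_{n,n}$ may be multivariate. They enter only through objective functions $\ell_{t,n}(\theta)$, such as negative conditional log likelihoods. All objective functions are twice differentiable near $\Theta$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. For a function $f$ of $\theta$, put $|f|_\Theta=\max_{j\le2}\sup_\Theta|\nabla^jf|$. Let $\mathrm{Lip}(f)$ be the largest of the Lipschitz constants of $f,\nabla f,\nabla^2f$ on $\Theta$.

Fix $\alpha\in(0,1/2]$, $A\ge0$ and constants $C_q\ge1$, and put $\Lambda_q=C_qp^A$. The model, including $p$, may depend on $n$.

**Assumption 2.1 (Local stationarity).** For each $u\in[0,1]$ there is a stationary sequence of objective functions $\tilde\ell_t(u,\cdot)$, $t\in\mathbb Z$. For all $q\ge1$, $u,v\in[0,1]$ and all intervals $J\subset\{1,\dots,n\}$,
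$$
\big\||\tilde\ell_0(u,\cdot)|_\Theta+\mathrm{Lip}(\tilde\ell_0(u,\cdot))\big\|_q\le\Lambda_q,\qquad
\big\||\tilde\ell_0(u,\cdot)-\tilde\ell_0(v,\cdot)|_\Theta\big\|_q\le\Lambda_q|u-v|^\alpha,
$$
$$
\sum_{t\in J}\big\||\ell_{t,n}-\tilde\ell_t(t/n,\cdot)|_\Theta\big\|_q\le\Lambda_q|J|^{1/2-\alpha}. \tag{1}
$$

The target is the minimizer $\theta_0(u)$ of $L(u,\theta)=\mathbb E\tilde\ell_0(u,\theta)$. Under misspecification it is the pseudo-true parameter. For a kernel $K$ and $K_h=h^{-1}K(\cdot/h)$, the local M-estimator is
$$
\hat\theta_h(u)\in\operatorname*{argmin}_{\theta\in\Theta}L_{n,h}(u,\theta),\qquad
L_{n,h}(u,\theta)=\frac1n\sum_{t=1}^nK_h(t/n-u)\,\ell_{t,n}(\theta).
$$
Minimizers are always chosen measurably.

### 2.2 Distance measures

Let $\mu$ be a probability measure on $[0,1]$, which may depend on $n$ and may be a point mass. For a known function $D:\Theta^2\to[0,\infty)$, put
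$$
d_\mu(h)=\int D\big(\hat\theta_h(u),\theta_0(u)\big)\,d\mu(u).
$$
Near $\theta_0(u)$, we will require $D(\theta,\theta')$ to behave like
$$
|\theta-\theta'|^2_{Q(u)}=(\theta-\theta')^\top Q(u)(\theta-\theta')
$$
for a positive semidefinite matrix $Q(u)$. Examples are the plain quadratic distance, the squared error of a single component, and the distance weighted by the Fisher information. We write $\|f\|_\mu^2=\int|f(u)|^2_{Q(u)}d\mu(u)$, with inner product $\langle\cdot,\cdot\rangle_\mu$.

### 2.3 The cross validation method

For a bandwidth $h$ and a smaller validation bandwidth $g$, define
$$
CV_g(h)=\frac{\int D\big(\hat\theta_h(u),\hat\theta_g(u)\big)\,d\mu(u)}{(1-\kappa_{g,h})^2},\qquad
\kappa_{g,h}=\frac{\int K_hK_g}{\int K_g^2}.
$$
The denominator has the effect of leaving out the validation data. For a linear smoother, it amounts to replacing $K_h$ by $(K_h-\kappa_{g,h}K_g)/(1-\kappa_{g,h})$, which is orthogonal to $K_g$. If the validation weights sat on a single time point, this operation would delete the corresponding term. No refitting and no long run variance estimate are needed.

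A small $g$ makes the validation noisy and a large $g$ makes it biased, so we select $g$ together with $h$. Let $H_n$ be a finite set of bandwidths, let $\eta>0$ be small and let $x\ge1$. Put
$$
\mu^*(g)=\sup_v\mu([v-g,v+g]),\qquad \nu_n=e^{-\sqrt{\log n}},
$$
$$
s(g)=\frac{\mu^*(g)+\nu_n}{ng},\qquad \pi(g)=\eta^{-2}x\,s(g).
$$
Let $\mathcal A=\{(h,g)\in H_n^2:g\le\eta h\}$. Two pairs $a=(h,g)$ and $a'=(h',g')$ are compared on the shorter of their validation windows:
$$
T(a,a')=CV_{g\wedge g'}(h)-CV_{g\wedge g'}(h')+\pi(g)-\pi(g').
$$
The selected pair is
$$
(\hat h,\hat g)\in\operatorname*{argmin}_{a\in\mathcal A}\ \max_{a'\in\mathcal A}T(a,a'). \tag{2}
$$
One may think of $x=3\log|H_n|$ and of $\eta$ tending slowly to zero.

## 3 Main results

We measure dependence as in Wu (2005). Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d.

**Assumption 3.1 (Dependence).** We have $\tilde\ell_t(u,\theta)=G(u,\theta,\varepsilon_t,\varepsilon_{t-1},\dots)$ with $G$ measurable. If $\tilde\ell_k^*$ arises from $\tilde\ell_k$ by replacing $\varepsilon_0$ with an independent copy, then for all $u$, $q\ge1$ and $k\ge0$,
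$$
\big\||\tilde\ell_k(u,\cdot)-\tilde\ell_k^*(u,\cdot)|_\Theta\big\|_q\le\Lambda_q(1+k)^{-1-\alpha}.
$$

Let $\psi_t(u)=\nabla\tilde\ell_t(u,\theta_0(u))$ be the score, and put
$$
V(u)=\nabla^2L(u,\theta_0(u)),\qquad I(u)=\sum_{k\in\mathbb Z}\mathbb E\,\psi_0(u)\psi_k(u)^\top,\qquad \Sigma=V^{-1}IV^{-1}.
$$

**Assumption 3.2.** For all $u\in[0,1]$ and $\theta,\theta'\in\Theta$:

1. $\Theta$ has diameter at most $\Lambda_1$ and contains the ball of radius $1/\Lambda_1$ around $\theta_0(u)$. Moreover, $L(u,\theta)-L(u,\theta_0(u))\ge|\theta-\theta_0(u)|^2/\Lambda_1$.
2. $Q$ is measurable, $\|Q(u)\|_{op}\le\Lambda_1$, and
$$
\big|D(\theta,\theta')-|\theta-\theta'|_{Q(u)}^2\big|\le\Lambda_1\big(|\theta-\theta_0(u)|+|\theta'-\theta_0(u)|\big)\,|\theta-\theta'|_{Q(u)}^2 .
$$
3. $\|Q(u)^{1/2}\Sigma(u)Q(u)^{1/2}\|_{op}\le\sigma^2$ for a fixed constant $\sigma$.

Only the last bound has to be uniform in $p$. It fixes the scale of the distance.

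**Assumption 3.3.** Fix $\delta\in(0,1/3]$.

1. $K$ is a fixed function of bounded variation with support in $[-1,1]$ and $\int K=1$.
2. $H_n\subset[n^{\delta-1},n^{-\delta}]$ has at most $n$ elements and meets every interval $[z,2z]$ contained in this range.
3. $K_h(v-u)=0$ whenever $u\in\operatorname{supp}\mu$, $h\in H_n$ and $v\notin(0,1]$.

Signed and one-sided kernels are allowed. With a one-sided kernel, $\mu$ may be the point mass at the end of the sample.

Let $\bar\theta_h(u)$ minimize $\bar L_h(u,\theta)=n^{-1}\sum_tK_h(t/n-u)L(t/n,\theta)$, and call $b_h=\bar\theta_h-\theta_0$ the bias. The deterministic counterpart of $d_\mu(h)$ is
$$
R(h)=\|b_h\|_\mu^2+\frac{\tau\int K^2}{nh},\qquad \tau=\int\operatorname{tr}\{Q(u)\Sigma(u)\}\,d\mu(u).
$$
The number $\tau\le\sigma^2p$ is the effective number of curves. For a correctly specified likelihood with the Fisher distance we have $Q=V=I$, so that $\sigma=1$ and $\tau=p$. Finally, put
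$$
B(g)=\max_{g'\in H_n,\ g'\le g}\|b_{g'}\|_\mu^2,\qquad
\rho_n=\min_{g\in H_n,\ g\ge n^{\delta-1}\log^2n}\{B(g)+x\,s(g)\}.
$$

**Theorem 3.4 (Oracle inequality).** There are $\zeta>0$, depending only on $\alpha,\delta,A$, and $\eta_0,C>0$, depending only on $K,\sigma$, with the following property. Let Assumptions 2.1 and 3.1–3.3 hold, and let $p\le n^\zeta$, $1/\log n\le\eta\le\eta_0$ and $x\ge1$. Then for every $q$ and all $n\ge n_0$, with probability at least $1-C|H_n|^2e^{-x}-n^{-q}$,
$$
\max\{d_\mu(\hat h),R(\hat h)\}\ \le\ (1+C\eta)\min_{h\in H_n}\min\{d_\mu(h),R(h)\}+C\eta^{-3}\rho_n. \tag{3}
$$
Here $n_0$ depends only on $q$, $K$ and the constants in the assumptions.

The remainder is itself a balance of bias and variance, but $\tau$ has been replaced by $x(\mu^*(g)+\nu_n)$. The bias is evaluated only on the support of $\mu$, so the bound adapts to the local smoothness.

From now on we write $\gamma=2\beta/(2\beta+1)$. The uniform distribution on an interval of length $\lambda=0$ means a point mass.

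**Corollary 3.5 (Asymptotic optimality).** In the setting of Theorem 3.4, let $\mu$ be uniform on an interval of length $\lambda=\lambda_n\ge0$, and let $3\log|H_n|\le x\le4\log n$. Fix $L_0$ and $\beta$ with $\delta<\gamma<1-\delta$.

(i) If $\|b_h\|_\mu\le L_0(h^\beta+n^{-1})$ for all $h\in H_n$, then
$$
\rho_n=O\Big(\min\Big\{\Big(\frac xn\Big)^\gamma,\frac{x}{n\lambda}\Big\}+\Big(\frac{x\nu_n}{n}\Big)^\gamma\Big). \tag{4}
$$

(ii) Suppose in addition that $\|b_h\|_\mu\ge h^\beta/L_0-L_0/n$ for all $h\in H_n$, that $\tau\ge1/L_0$, and that
$$
\tau(1+\lambda/h_0)/x\to\infty,\qquad\text{where } h_0=(\tau/n)^{1/(2\beta+1)}. \tag{5}
$$
If $\eta\to0$ slowly enough, then in probability
$$
\frac{d_\mu(\hat h)}{\min_{h\in H_n}d_\mu(h)}\to1,\qquad \frac{R(\hat h)}{\min_{h\in H_n}R(h)}\to1 .
$$
If the expression in (5) grows at least like a positive power of $\log n$, one may take $\eta=1/\log\log n$.

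The selector uses neither $\beta$ nor $L_0$. When applied at every time point, it competes with all bandwidth functions, however irregular.

**Corollary 3.6 (Variable bandwidth).** In the setting of Theorem 3.4, let $U$ be a set of points $t/n$ whose point masses satisfy Assumption 3.3. For $u\in U$, let $\hat h(u)$, $d_u$ and $\rho_n(u)$ refer to the point mass at $u$, with $x=4\log n$. With probability $1-O(1/n)$,
$$
\sum_{u\in U}d_u(\hat h(u))\le(1+C\eta)\min_{h(\cdot):\,U\to H_n}\sum_{u\in U}d_u(h(u))+C\eta^{-3}\sum_{u\in U}\rho_n(u).
$$

For the lower bound we use the simplest model in our class:
$$
X_{t,n}=\theta_0(t/n)+\varepsilon_t,\qquad\varepsilon_t\sim N(0,\mathrm{Id}_p),\qquad \ell_{t,n}(\theta)=\tfrac12|X_{t,n}-\theta|^2. \tag{6}
$$
Take $\Theta=\{|\theta|\le2\}$ and $D(\theta,\theta')=|\theta-\theta'|^2$. Let $\mathcal C^\beta$ be the unit ball of the Hölder space of order $\beta$ for curves with values in $(\mathbb R^p,|\cdot|)$. Assumptions 2.1, 3.1 and 3.2 hold uniformly over $\mathcal C^\beta$, with $\sigma=1$ and $\tau=p$.

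**Theorem 3.7 (Lower bound).** Consider model (6) under Assumption 3.3, with $2\delta<1-\gamma$ and $p\le n^{\delta/4}$. Let $\mu$ be uniform on an interval with centre $1/2$ and length $\lambda\in[0,n^{-2\delta}]$. Put $y=\min\{p,\log\log n\}$. There is $c_\beta>0$ such that for every fixed $M$, all large $n$ and every estimator $\tilde\theta$,
$$
\sup_{\theta_0\in\mathcal C^\beta}\mathbb P\Big(\|\tilde\theta-\theta_0\|_\mu^2\ge M\min_{h\in H_n}d_\mu(h)+c_\beta\min\Big\{\Big(\frac yn\Big)^\gamma,\frac y{n\lambda}\Big\}\Big)\ge\frac14 .
$$

For a grid of polylogarithmic size, (4) holds with $x\asymp\log\log n$. At a single point, the two bounds then have the same order whenever $p\ge\log\log n$.

**Corollary 3.8 (Threshold).** In the setting of Theorem 3.7, let $\lambda=0$, $\delta<\gamma$, $p\le n^\zeta$ and $\log|H_n|=O(\log\log n)$. Suppose that $\int z^jK(z)dz=0$ for all integers $1\le j<\beta$. There is a bandwidth selector $\tilde h$ satisfying
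$$
d_\mu(\tilde h)\le(1+o(1))\min_{h\in H_n}d_\mu(h)+o\big((p/n)^\gamma\big)
$$
with probability tending to one, uniformly over $\mathcal C^\beta$, if and only if $p/\log\log n\to\infty$.

### 3.1 Proofs of the upper bounds

Theorem 3.4 rests on the next two statements, which are proved in Section 6 under its assumptions. We call an event *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$.

**Proposition 3.9 (Gaussian approximation).** There are $c=c(\alpha,\delta)>0$ and, on an extension of the probability space, a standard Brownian motion $W$ in $\mathbb R^p$ with the following property. Put
$$
Z_h(u)=n^{-1/2}V(u)^{-1}I(u)^{1/2}\int K_h(v-u)\,dW(v).
$$
On an overwhelming event, for all $h\in H_n$,
$$
\sup_{u\in\operatorname{supp}\mu}|\hat\theta_h(u)-\theta_0(u)|\le n^{-c},\qquad
\|\hat\theta_h-\theta_0-b_h-Z_h\|_\mu\le n^{-c}(nh)^{-1/2}.
$$
Moreover, uniformly in $h\in H_n$ and $u\in\operatorname{supp}\mu$,
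$$
b_h(u)=-\big(\mathrm{Id}+O(n^{-c})\big)\,\frac1n\sum_tK_h(t/n-u)\,V(u)^{-1}\nabla L(t/n,\theta_0(u)). \tag{7}
$$

**Lemma 3.10.** There is $C_*=C_*(K,\sigma)$ such that, with the probability stated in Theorem 3.4,
$$
|d_\mu(h)-R(h)|\le C_*\eta\{R(h)+\pi(h)\} \tag{8}
$$
for all $h\in H_n$, and
$$
\big|CV_g(h)-\|Z_g\|_\mu^2-R(h)\big|\le C_*\eta\{R(h)+\pi(g)\}+C_*\eta^{-1}\|b_g\|_\mu^2 \tag{9}
$$
for all $(h,g)\in\mathcal A$.

The large term $\|Z_g\|_\mu^2$ in (9) does not depend on $h$, so it cancels in every comparison.

**Proof of Theorem 3.4.** We work on the event of Lemma 3.10. Let $g_*$ attain $\rho_n$, let $h_*$ minimize $R$, and put $R_*=R(h_*)$. For $a=(h,g)$ put $F(a)=R(h)+\pi(g)$. By (9),
$$
|T(a,a')-F(a)+F(a')|\le C\eta\{F(a)+F(a')\}+C\eta^{-1}B(g\wedge g'). \tag{10}
$$

*A reference pair.* Choose $g_1\in H_n\cap[\eta g_*/2,\eta g_*]$ and put $a_1=(h_*\vee g_*,g_1)\in\mathcal A$. The variance term of $R$ decreases in $h$, and $\|b_{g_*}\|_\mu^2\le\rho_n$. Hence $R(h_*\vee g_*)\le R_*+\rho_n$. Since $\mu^*$ is nondecreasing, $s(g_1)\le2s(g_*)/\eta$. Therefore
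$$
F(a_1)\le R_*+3\eta^{-3}\rho_n .
$$

*The selected pair.* Every comparison involving $a_1$ uses a validation bandwidth of at most $g_*$, so the last term of (10) is at most $C\eta^{-1}\rho_n$. As $F(a')\ge R_*$ for all $a'$,
$$
\max_{a'}T(a_1,a')\le(1+C\eta)F(a_1)-(1-C\eta)R_*+C\eta^{-1}\rho_n\le C'\eta R_*+C'\eta^{-3}\rho_n .
$$
By (2), the pair $\hat a=(\hat h,\hat g)$ satisfies $T(\hat a,a_1)\le\max_{a'}T(a_1,a')$. A second application of (10) gives, for small $\eta_0$,
$$
F(\hat a)\le(1+C\eta)R_*+C\eta^{-3}\rho_n. \tag{11}
$$
For $g\le h$, a covering argument gives $\mu^*(h)\le2(h/g)\mu^*(g)$, so that
$$
s(h)\le2s(g)\qquad(g\le h). \tag{12}
$$
By (8) and (12), both $R(\hat h)$ and $d_\mu(\hat h)$ are at most $(1+C\eta)F(\hat a)$.

*The realized oracle.* It remains to show that for every $h\in H_n$,
$$
d_\mu(h)\ge(1-C_*\eta)R_*-C\eta^{-1}\rho_n. \tag{13}
$$
For $h\ge g_*$ this follows from (8) and (12). For $h<g_*$, put $v_*=\tau\int K^2/(ng_*)$, so that $v_*\ge R_*-\rho_n$. We have $R(h)\ge(g_*/h)v_*$ and $\pi(h)\le(g_*/h)\eta^{-2}\rho_n$. Hence (8) gives
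$$
d_\mu(h)\ge(g_*/h)\big\{(1-C_*\eta)v_*-C_*\eta^{-1}\rho_n\big\}.
$$
Since $d_\mu(h)\ge0$ and $g_*/h\ge1$, the factor $g_*/h$ can be dropped. This proves (13). Together with (11) it yields (3). ∎

**Proof of Corollary 3.5.** We have $\mu^*(g)\le\min\{1,2g/\lambda\}$. In the definition of $\rho_n$, insert grid points of order $(x/n)^{1/(2\beta+1)}$ and $(x\nu_n/n)^{1/(2\beta+1)}$. Both are admissible for large $n$, and (4) follows.

Under (ii), $R_*$ is bounded below by a positive multiple of $(\tau/n)^\gamma=\tau/(nh_0)$. Thus
$$
\rho_n/R_*=O\big(\min\{(x/\tau)^\gamma,\ xh_0/(\tau\lambda)\}+(x\nu_n)^\gamma\big)\to0 .
$$
Let $\eta\to0$ so slowly that $\eta^{-3}\rho_n/R_*\to0$. Since $|H_n|\to\infty$, the probability of (3) tends to one. As $R(\hat h)\ge R_*$, inequality (3) first gives $\min_hd_\mu(h)\ge(1-o(1))R_*$ and then both limits. ∎

**Proof of Corollaries 3.6 and 3.8.** Corollary 3.6 follows from a union bound over at most $n$ points.

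In Corollary 3.8, Taylor's formula gives the bias bound of Corollary 3.5(i). If $p/\log\log n\to\infty$, apply (3) and (4) with $x=3\log|H_n|$ and $\eta\to0$ slowly. Otherwise $y/p$ is bounded away from zero along a subsequence, and Theorem 3.7 rules out such a selector. ∎

## 4 Examples

**Example 4.1 (A fixed number of curves).** Consider Assumptions 2.1, 3.1 and 3.3 of Richter and Dahlhaus (2019), numbered as in the first arXiv version, and drop the martingale condition 3.3(4). That paper discusses these assumptions for tvARMA, tvTAR and tvARCH models.

Their Lipschitz conditions and Hölder's inequality give our Assumptions 2.1 and 3.1. In particular, the proof of their Lemma 6.1 bounds the sum in (1) by a constant. Assumption 3.2(1) follows from compactness, uniqueness of the minimizer and positivity of $V$. Parts (2) and (3) hold for their Fisher distance and for every fixed positive semidefinite quadratic form. So Theorem 3.4 applies.

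Suppose further that $\partial_v^2\nabla L(v,\theta)$ is jointly continuous and that $K$ is symmetric with $m_2=\int z^2K(z)dz\ne0$. Then (7) gives
$$
b_h(u)=-\tfrac12m_2h^2b(u)+o(h^2)+O(n^{-1}),\qquad b(u)=V(u)^{-1}\partial_v^2\nabla L(v,\theta_0(u))\big|_{v=u}.
$$
If $\|b\|_\mu$ and $\tau$ stay away from zero, Corollary 3.5 applies with $\beta=2$. On a geometric grid with $x=3\log|H_n|$, the selector is asymptotically optimal on every interior interval whose length satisfies $\lambda n^{1/5}/\log\log n\to\infty$. This includes the global plain quadratic distance. A rank one choice of $Q$ selects a separate bandwidth for each component.

**Example 4.2 (tvVAR processes of growing dimension).** Let $X_{t,n}=\Phi(t/n)X_{t-1,n}+\varepsilon_t$ in $\mathbb R^d$, with $X_{0,n}=0$. Suppose that:

- $\|\Phi(u)\|_{op}\le a_0<1$;
- $|\Phi(u)-\Phi(v)|\le C|u-v|^\beta$ for some $\beta\in(1/2,1]$;
- $\varepsilon_t$ is centred with identity covariance and $\|\varepsilon_t\|_q\le C_qd$.

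Take $\ell_{t,n}(\theta)=\frac12|X_{t,n}-\theta X_{t-1,n}|^2$ on $\Theta=\{\|\theta\|_{op}\le1\}$, with the squared Frobenius distance. Here $p=d^2$.

The stationary approximation is $\sum_{k\ge0}\Phi(u)^k\varepsilon_{t-k}$. At $u=t/n$ it differs from $X_{t,n}$ by $O(d(n^{-\beta}+a_0^t))$ in $L^q$. Assumptions 2.1 and 3.1 therefore hold with $\alpha=\beta-1/2$.

The stationary covariance $\Gamma(u)$ has eigenvalues in $[1,(1-a_0^2)^{-1}]$, and $V=I=\Gamma\otimes\mathrm{Id}$. Hence Assumption 3.2 holds with $\sigma=1$, and $\tau\asymp d^2$. Since $\nabla L(v,\theta_0(u))=(\Phi(u)-\Phi(v))\Gamma(v)$, formula (7) gives $|b_h|=O(h^\beta)$ uniformly in $d$.

For $d^2\le n^\zeta$, a geometric grid and $x=3\log|H_n|$, the remainder at a single point is $\rho_n=O((\log\log n/n)^\gamma)$. When the bias is nondegenerate, the best risk is at least of order $(d^2/n)^\gamma$.

**Example 4.3 (Correlated scores).** Take a process as in Example 4.1. Let $\phi=(\phi_1,\dots,\phi_p)$ consist of functions whose sup norms and Lipschitz constants grow polynomially in $p$, such as a trigonometric basis. Put $\ell_{t,n}(\theta)=\frac12|\phi(X_{t,n})-\theta|^2$ on a ball of polynomial radius. The targets are the coefficients of the time varying marginal distribution.

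For the plain quadratic distance, only Assumption 3.2(3) is an additional condition. It asks for a bound on the long run variance of $a^\top\phi$, uniformly over unit vectors $a$. The scores are in general serially correlated, a situation in which leaving out a single term can fail (Hart, 1991).

## 5 Concluding remarks

Local cross validation is stable when the region of interest carries sufficiently many effective parameters. These may come from a long interval or from many curves. Neither correct specification nor a predictive distance is needed.

The results have several limitations. The exponent $\zeta$ produced by the proof is small. The inequality holds with high probability, and we do not claim it in expectation. The method involves the sequence $\eta$, whose finite sample calibration we have not studied. Finally, Corollary 3.5(ii) needs a lower bound on the bias. For the global Fisher distance and martingale scores, Richter and Dahlhaus (2019) need no such bound. We do not know whether it can be removed for the global quadratic distance.

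## 6 Proofs

In Sections 6.1–6.4, $c$ denotes positive exponents that depend only on $\alpha$ and $\delta$. The symbol $\Lambda$ denotes factors $C_q'p^{A'}$, where $A'$ depends only on $A$. Both may change from line to line, and neither $c$ nor $A'$ depends on $q$. Only finitely many such exponents occur. We can therefore fix $\zeta<\delta/4$ so small that each factor $\Lambda$ is absorbed by halving the accompanying exponent $c$.

Throughout these sections, $n$ is large, $u\in\operatorname{supp}\mu$, $h\in H_n$, and
$$
N=nh,\qquad w_t=n^{-1}K_h(t/n-u),\qquad m=\lceil n^{\delta/8}\rceil .
$$
At most $3N$ of the weights are nonzero. Their maximum and total variation are $O(1/N)$, and $\sum_tw_t=1+O(1/N)$. Derivatives of $L$ are understood as expectations of the corresponding derivatives, which is justified in the interior of $\Theta$ by dominated convergence.

### 6.1 A moment inequality

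**Lemma 6.1.** Let $q\ge2$ and let $f_t$ be vector valued functions of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. Suppose that resampling $\varepsilon_{t-k}$ changes $f_t$ by at most $\Lambda(1+k)^{-1-\alpha}$ in $L^q$, and that $\|f_t\|_q\le\Lambda r$ with $r\le1$. Then for real numbers $a_t$,
$$
\Big\|\sum_ta_t(f_t-\mathbb Ef_t)\Big\|_q\le\Lambda r^{\alpha/(1+\alpha)}\Big(\sum_ta_t^2\Big)^{1/2}.
$$

*Proof.* We use the projection argument of Wu (2005). Let
$$
P_j=\mathbb E[\,\cdot\mid\varepsilon_i,\ i\le j]-\mathbb E[\,\cdot\mid\varepsilon_i,\ i<j].
$$
Then $f_t-\mathbb Ef_t=\sum_{k\ge0}P_{t-k}f_t$, and $\|P_{t-k}f_t\|_q\le2\Lambda\min\{r,(1+k)^{-1-\alpha}\}$. For fixed $k$ these terms are martingale differences in $t$. Apply Burkholder's inequality and sum over $k$. ∎

### 6.2 Uniform convergence and linearization

**Lemma 6.2.** On an overwhelming event $\Omega$, we have $|L_{n,h}(u,\cdot)-L(u,\cdot)|_\Theta\le n^{-c}$ for all $u$ and $h$. The same bound holds for $\bar L_h$ in place of $L_{n,h}$.

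*Proof.* Assumption 2.1 gives $|\bar L_h(u,\cdot)-L(u,\cdot)|_\Theta\le\Lambda(h^\alpha+1/N)$, which is the second claim. By summation by parts, the first claim follows if, on an overwhelming event,
$$
\Big|\sum_{t\in J}\{\ell_{t,n}-L(t/n,\cdot)\}\Big|_\Theta\le n^{-c}N_J,\qquad N_J=\max\{|J|,n^\delta\}, \tag{14}
$$
for every interval $J$. There are at most $n^2$ intervals, so it suffices to treat one.

Put $f_t=\mathbb E[\tilde\ell_t(t/n,\cdot)\mid\varepsilon_{t-m},\dots,\varepsilon_t]$. Adding the earlier innovations one at a time and using Assumption 3.1 gives
$$
\big\||f_t-\tilde\ell_t(t/n,\cdot)|_\Theta\big\|_q\le\Lambda m^{-\alpha}. \tag{15}
$$
By (1), (15) and Markov's inequality, we may replace $\ell_{t,n}$ by $f_t$ in (14).

Next, set $f_t$ to zero whenever $|f_t|_\Theta+\mathrm{Lip}(f_t)>m$. Since all moments are bounded by $\Lambda$, this changes nothing on an overwhelming event, and it changes the expectations by $O(1/n)$.

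The truncated functions are $m$-dependent. Fix $\theta$ and one scalar entry of $f_t(\theta)$, $\nabla f_t(\theta)$ or $\nabla^2f_t(\theta)$. Apply Hoeffding's inequality on each residue class modulo $m+1$. It shows that the centred sum over $J$ exceeds $N_J/m$ in absolute value with probability at most
$$
2(m+1)\exp\{-N_J/(16m^5)\}.
$$
Here $N_J/m^5$ is at least of order $n^{3\delta/8}$.

The set $\Theta$ has a net of mesh $m^{-2}$ with $\exp\{O(n^\zeta\log n)\}$ points. Passing to the nearest net point changes the centred sum by at most $2N_J/m$. A union bound over the net and the entries proves (14). ∎

Lemma 6.2 and Assumption 3.2(1) imply that on $\Omega$, both $\hat\theta_h(u)$ and $\bar\theta_h(u)$ lie within $n^{-c}$ of $\theta_0(u)$. They are therefore interior points at which the respective gradients vanish. On the ball of radius $n^{-c}$ around $\theta_0(u)$, the Hessians of $L_{n,h}$ and $\bar L_h$ equal $V(u)+O(n^{-c})$. Quadratic growth also gives $\|V(u)^{-1}\|_{op}\le\Lambda$.

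Integrating the Hessian of $\bar L_h$ from $\theta_0(u)$ to $\bar\theta_h(u)$ yields (7). Integrating that of $L_{n,h}$ from $\bar\theta_h(u)$ to $\hat\theta_h(u)$ yields, on $\Omega$,
$$
\hat\theta_h(u)-\bar\theta_h(u)=-\big(V(u)^{-1}+O(n^{-c})\big)\nabla L_{n,h}(u,\bar\theta_h(u)). \tag{16}
$$
Quadratic growth and Assumption 2.1 also give
$$
|\theta_0(u)-\theta_0(v)|^2\le\Lambda|u-v|^\alpha. \tag{17}
$$

### 6.3 Proof of Proposition 3.9

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $S$ be a sum of independent centred vectors $Y_i$ in $\mathbb R^p$, let $z>0$, and put $\Delta=pz^{-3}\sum_i\mathbb E|Y_i|^3$. Then there is a centred Gaussian vector $S'$ with the covariance of $S$ such that
$$
\mathbb P(|S-S'|>3z)\le C\Delta\,(1+|\log\Delta|/p),
$$
where $C$ is universal.

Write $Y\approx Y'$ if $\|Y-Y'\|_q=O(n^{-c}N^{-1/2})$ for every $q$, uniformly in $u$ and $h$. We will show that
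$$
\nabla L_{n,h}(u,\bar\theta_h(u))\approx n^{-1/2}I(u)^{1/2}\int K_h(v-u)\,dW(v). \tag{18}
$$

*Step 1: independent blocks.* Divide the positive integers into consecutive long blocks $J_1,J_2,\dots$ of length $m^4$. Divide each long block into $m^2$ short blocks of length $m^2$. Put $v_j=\min\{jm^4/n,1\}$. For $t\in J_j$, let $\chi_t$ be the conditional expectation of $\psi_t(v_j)$ given the innovations in the short block containing $t$. The $\chi_t$ are centred, do not depend on $u$ or $h$, and satisfy the resampling bound of Lemma 6.1.

By (1) and $\nabla\bar L_h(u,\bar\theta_h(u))=0$,
$$
\nabla L_{n,h}(u,\bar\theta_h(u))-\sum_tw_t\chi_t\approx\sum_tw_t(f_t-\mathbb Ef_t),\qquad f_t=\nabla\tilde\ell_t(t/n,\bar\theta_h(u))-\chi_t .
$$
Suppose that $w_t\ne0$ and that $t$ is not among the first $m$ indices of its short block. Then $\|f_t\|_q=O(n^{-c})$, by Assumption 2.1, (17) and the argument for (15). The remaining indices contribute $O(1/(mN))$ to $\sum_t w_t^2$. Applying Lemma 6.1 to the two groups shows that the right side is $\approx0$.

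Since $K$ has bounded variation,
$$
\sum_j\sum_{t\in J_j}(w_t-w_{jm^4})^2=O(m^4/N^2),
$$
and $m^4/N=O(n^{-\delta/2})$. Another application of Lemma 6.1 gives
$$
\nabla L_{n,h}(u,\bar\theta_h(u))\approx\sum_ja_jS_j,\qquad a_j=m^2w_{jm^4},\qquad S_j=m^{-2}\sum_{t\in J_j}\chi_t .
$$
The $S_j$ are independent, and
$$
\Big(\sum_j a_j^2\Big)^{1/2}=O(N^{-1/2}),\qquad\Big(\sum_j a_j^4\Big)^{1/4}=O\big(N^{-1/2}(m^4/N)^{1/4}\big). \tag{19}
$$

*Step 2: coupling.* By Lemma 6.1, each $S_j$ is a sum of $m^2$ independent vectors of $L^3$ norm at most $\Lambda/m$, and $\|S_j\|_q\le\Lambda$. Apply the coupling with $z=m^{-1/4}$, independently for each $j$. Then $\Delta\le\Lambda m^{-1/4}$. We obtain independent pairs $(S_j,S_j')$ with $\|S_j-S_j'\|_q\le\Lambda$ and
$$
\|S_j-S_j'\|_2\le3z+\|S_j-S_j'\|_4\,\mathbb P(|S_j-S_j'|>3z)^{1/4}=O(n^{-c}).
$$
For $q\ge4$, Rosenthal's inequality, applied to each coordinate, gives
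$$
\Big\|\sum_ja_j(S_j-S_j')\Big\|_q\le\Lambda n^{-c}\Big(\sum_j a_j^2\Big)^{1/2}+\Lambda\Big(\sum_j a_j^4\Big)^{1/4}.
$$
By (19), $\sum_j a_jS_j\approx\sum_j a_jS_j'$.

*Step 3: the covariance.* The projection decomposition gives $|\mathbb E\psi_0(u)\psi_k(u)^\top|\le\Lambda(1+|k|)^{-1-\alpha}$. Hence $m^{-2}\sum_{t\in J_j}\psi_t(u)$ has covariance $I(u)+O(n^{-c})$. If $a_j\neq0$, this sum differs from $S_j$ by $O(n^{-c})$ in $L^2$, by the same splitting as in Step 1. Thus $\operatorname{Cov}(S_j)=I(u)+O(n^{-c})$.

After a further extension of the probability space, we can write $S_j'=\operatorname{Cov}(S_j)^{1/2}\xi_j$, where
$$
\xi_j=\sqrt n\,m^{-2}\{W(jm^4/n)-W((j-1)m^4/n)\}
$$
for a standard Brownian motion $W$. Positive semidefinite matrices satisfy $\|M_1^{1/2}-M_2^{1/2}\|_{op}\le\|M_1-M_2\|_{op}^{1/2}$. Therefore
$$
\sum_j a_jS_j'\approx I(u)^{1/2}\sum_j a_j\xi_j .
$$
Finally, each coordinate of $\sum_j a_j\xi_j-n^{-1/2}\int K_h(v-u)dW(v)$ is centred Gaussian with variance $O(m^4/N^2)$. This proves (18).

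*Step 4: conclusion.* Replace $W$ by $-W$ and combine (16) with (18). For every $q$,
$$
\big\|\{\hat\theta_h(u)-\bar\theta_h(u)-Z_h(u)\}\mathbf 1_\Omega\big\|_q=O(n^{-c}N^{-1/2}).
$$
Minkowski's integral inequality and $\|Q\|_{op}\le\Lambda$ transfer this bound to the norm $\|\cdot\|_\mu$. Markov's inequality and a union bound over $H_n$ complete the proof. ∎

### 6.4 Proof of Lemma 3.10

In this subsection $C$ depends only on $K$ and $\sigma$.

*Step 1: Gaussian bounds.* Let $k$ be a function supported in $[-a,a]$ with $|k|\le C/a$. Define $Z[k]$ like $Z_h$, with $k$ in place of $K_h$. Then $Q^{1/2}Z[k]$ is the image of the white noise $dW$ under the operator $A_k:L^2(\mathbb R;\mathbb R^p)\to L^2(\mu;\mathbb R^p)$ given by
$$
(A_k\varphi)(u)=n^{-1/2}Q(u)^{1/2}V(u)^{-1}I(u)^{1/2}\int k(v-u)\varphi(v)\,dv .
$$
By Assumption 3.2(3), the Cauchy–Schwarz inequality and Fubini's theorem,
$$
\|A_k\varphi\|^2\le\frac{\sigma^2\int k^2}{n}\int|\varphi(v)|^2\,\mu([v-a,v+a])\,dv .
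$$
Hence $\|A_k\|_{op}^2\le Cs(a)$, a bound that does not involve $p$. If $k'$ is a second such function, with parameter $a'$, then $\operatorname{tr}(A_k^*A_{k'})=\tau n^{-1}\int kk'$.

We use the Hanson–Wright inequality (see Rudelson and Vershynin, 2013). With probability at least $1-2e^{-x}$, a standard Gaussian quadratic form with matrix $M$ differs from $\operatorname{tr}M$ by at most a universal multiple of $\sqrt x\|M\|_{HS}+x\|M\|_{op}$. This extends to trace class operators by finite rank approximation. Note that $\|A_k^*A_{k'}\|_{HS}\le\|A_k\|_{HS}\|A_{k'}\|_{op}$.

Combining this with the Gaussian tail bound, we find that for deterministic $b$, with probability at least $1-4e^{-x}$,
$$
\begin{aligned}
|\langle b,Z[k']\rangle_\mu|&\le C\|b\|_\mu\sqrt{xs(a')},\\
\Big|\langle Z[k],Z[k']\rangle_\mu-\frac\tau n\int kk'\Big|&\le C\Big(\frac\tau n\int k^2\Big)^{1/2}\sqrt{xs(a')}+Cx\sqrt{s(a)s(a')}.
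\end{aligned} \tag{20}
$$
We apply (20) at most $3|H_n|^2$ times below, and we work on the event where all these bounds hold.

*Step 2: the Gaussian versions of (8) and (9).* Put $Y_h=b_h+Z_h$. For $r\ge0$ we have $\sqrt{r\,xs(g)}\le\eta\{r+\pi(g)\}$. Taking $k=k'=K_h$ and $b=b_h$ in (20) gives
$$
\big|\|Y_h\|_\mu^2-R(h)\big|\le C\eta\{R(h)+\pi(h)\}. \tag{21}
$$

Let $(h,g)\in\mathcal A$, $\kappa=\kappa_{g,h}$ and $k=K_h-\kappa K_g$. Then $|\kappa|\le Cg/h\le C\eta$, so $|k|\le C/h$. Moreover,
$$
\int kK_g=0,\qquad\int k^2=\int K_h^2-\kappa^2\int K_g^2=(1+O(\eta))\int K_h^2 .
$$
Since $Z_h=Z[k]+\kappa Z_g$, we have the exact identity
$$
\frac{\|Y_h-Y_g\|_\mu^2}{(1-\kappa)^2}-\|Z_g\|_\mu^2=\frac{\|b_h-b_g+Z[k]\|_\mu^2}{(1-\kappa)^2}-\frac{2\langle b_h-b_g+Z[k],Z_g\rangle_\mu}{1-\kappa}. \tag{22}
$$

For the first term on the right, (20) with $k'=k$ and (12) give
$$
\big|\|b_h+Z[k]\|_\mu^2-R(h)\big|\le C\eta\{R(h)+\pi(g)\}.
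$$
Subtracting $b_g$ inside the norm changes its square by at most $\eta\|b_h+Z[k]\|_\mu^2+2\eta^{-1}\|b_g\|_\mu^2$.

For the second term, use (20) with $k'=K_g$ and $b=b_h-b_g$. The mean of $\langle Z[k],Z_g\rangle_\mu$ vanishes because $\int kK_g=0$. Hence
$$
|\langle b_h-b_g+Z[k],Z_g\rangle_\mu|\le C\eta\{R(h)+\|b_g\|_\mu^2+\pi(g)\}.
$$
Thus the left side of (22) differs from $R(h)$ by at most a bound of the form given in (9).

*Step 3: transfer to the estimators.* Apply (20) once more, with $\log^2n$ in place of $x$. On an overwhelming event, $\|Z_h\|_\mu^2\le C(p+\log^2n)/(nh)$ for all $h\in H_n$. By Proposition 3.9 and Assumption 3.2(2),
$$
\begin{aligned}
\Big|CV_g(h)-\frac{\|Y_h-Y_g\|_\mu^2}{(1-\kappa)^2}\Big|
&\le n^{-c}\Big\{\|Y_h\|_\mu^2+\|Y_g\|_\mu^2+\frac1{ng}\Big\}\\
&\le n^{-c/2}\Big\{\|b_h\|_\mu^2+\|b_g\|_\mu^2+\frac1{ng}\Big\}.
\end{aligned}
$$
In the same way, $|d_\mu(h)-\|Y_h\|_\mu^2|\le n^{-c/2}\{\|b_h\|_\mu^2+1/(nh)\}$.

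For large $n$ we have $n^{-c/2}\le\eta\nu_n$, and $\nu_n/(ng)\le\pi(g)$ for every $g$. These errors are therefore absorbed by the bounds of Step 2, which proves (8) and (9). ∎

### 6.5 Proof of Theorem 3.7

The reduction to testing is the usual one for aggregation bounds (Tsybakov, 2003). We construct a curve for which $J$ different bandwidths estimate $J$ different values. A small bump at $1/2$ then determines which of these values is correct.

Put
$$
g=\max\{\lambda,(y/n)^{1/(2\beta+1)}\},\qquad r^2=\frac{c_0y}{ng}=c_0\min\Big\{\Big(\frac yn\Big)^\gamma,\frac y{n\lambda}\Big\},\qquad J=2^{\lfloor y\rfloor},
$$
where $c_0>0$ is small and depends only on $\beta$. For large $n$ we have $g\le n^{-2\delta}$, $r\le\sqrt{c_0}\,g^\beta$ and $2\le J\le(\log n)^{\log2}$. By a volume argument, the unit ball of $\mathbb R^p$ contains $2^p\ge J$ points with mutual distances at least $1/2$. Choose $J$ of them, say $e_1,\dots,e_J$.

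For $1\le j\le J$, choose $h_j\in H_n\cap[z_j,2z_j]$, where $z_j=n^{-3\delta/2}(\log n)^j$. This is possible because $J\log\log n=o(\log n)$. In this proof only, write $h_0=g$. Then $h_{j-1}/h_j\le2/\log n$ for all $j$.

Let $\phi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Write $\phi_a(v)=\phi((v-1/2)/a)$, and define
$$
\theta^{(j)}=r\sum_{i=1}^Je_i\,(\phi_{2h_i}-\phi_{2h_{i-1}})+re_j\phi_g,\qquad j=1,\dots,J .
$$

*Smoothness.* We have $|\theta^{(j)}|\le r$. The regions where the different cutoffs vary have disjoint interiors, so the $k$-th derivative is at most a constant multiple of $rg^{-k}$. By interpolation, the Hölder norm is $O(rg^{-\beta})=O(\sqrt{c_0})$. Hence $\theta^{(j)}\in\mathcal C^\beta$ for small $c_0$.

*The oracle.* On $\operatorname{supp}\mu$ we have $\theta^{(j)}=re_j$. The same value is taken on the set $4h_{j-1}\le|v-1/2|\le2h_j$. The estimator $\hat\theta_{h_j}(u)$ is the projection onto $\Theta$ of the normalized weighted mean of the observations.

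Under $\theta^{(j)}$ and for $u\in\operatorname{supp}\mu$, this mean has bias $O(rh_{j-1}/h_j)=o(r)$. Its total variance is $O(p/(nh_j))=o(r^2)$, because $pg/h_1\le n^{-\delta/4}$. Projection onto $\Theta$ can only reduce the error. Therefore $\min_hd_\mu(h)=o_{\mathbb P}(r^2)$, uniformly in $j$.

*Testing.* The Kullback–Leibler divergence between the laws under any two of the curves is at most $2r^2(4ng+1)\le10c_0y$. If $J\ge4$, Fano's inequality bounds the maximal error probability of every test from below by
$$
1-\frac{10c_0y+\log2}{\log J}\ge\frac12-30c_0 .
$$
If $J=2$, Pinsker's inequality gives the lower bound $(1-\sqrt{10c_0})/2$. Both bounds are at least $1/3$ for small $c_0$.

Apply this to the test that picks the $re_j$ closest to $\tilde\theta$ in $\|\cdot\|_\mu$. For some $j$, the event $\|\tilde\theta-\theta^{(j)}\|_\mu^2\ge r^2/16$ then has probability at least $1/3$ under $\theta^{(j)}$. On the other hand, $M\min_hd_\mu(h)\le r^2/32$ with probability tending to one. The theorem follows with $c_\beta=c_0/32$. ∎

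## References

Bertin, K., Lacour, C. and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function. *Ann. Inst. H. Poincaré Probab. Statist.* 52, 939–980.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31, 377–403.

Dahlhaus, R. and Richter, S. (2023). Adaptation for nonparametric estimators of locally stationary processes. *Econometric Theory* 39. arXiv:1902.10381.

Dahlhaus, R., Richter, S. and Wu, W. B. (2019). Towards a general theory for nonlinear locally stationary processes. *Bernoulli* 25, 1013–1044.

Dahlhaus, R. and Subba Rao, S. (2006). Statistical inference for time-varying ARCH processes. *Ann. Statist.* 34, 1075–1114.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632.

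Hall, P. and Schucany, W. R. (1989). A local cross-validation algorithm. *Statist. Probab. Lett.* 8, 109–117.

Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B* 53, 173–187.

Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. *J. Econometrics* 227. arXiv:2011.13157.

Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* 79, 298–335.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* 29, 3114–3140.

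Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

Richter, S. and Dahlhaus, R. (2019). Cross validation for locally stationary processes. *Ann. Statist.* 47, 2145–2173. arXiv:1705.10046.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

Vieu, P. (1991). Nonparametric regression: optimal local bandwidth choice. *J. Roy. Statist. Soc. B* 53, 453–464.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.
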